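\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\sign}{\mathrm{sign}}

\title{The Minimax Error of Labeling with\\ Positivity and Uncertainty Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset can be labeled without any label queries by combining two pairwise oracles.
The \textit{positivity comparison oracle} says which of two points is more likely to be positive, and the \textit{uncertainty comparison oracle} of Cui and Sato says which is closer to the classification threshold.
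Their noise model bounds only the average error rates $\epsilon_1$ and $\epsilon_2$ of these oracles, but the existing analysis also needs independent errors.
We determine what the two rates alone guarantee: on $n$ points, the minimax fraction of wrong labels is $\min\{1/2,\sqrt{\epsilon/2}\}$ up to an additive $1/(2n)$, where $\epsilon=\epsilon_1+\epsilon_2$.
For small $\epsilon$, about $1.5$ comparisons per point suffice to approach it.
When $\epsilon_2<\epsilon_1\leq1/4$, this error is below what positivity comparisons and $o(n)$ perfect labels can achieve.
Thus uncertainty comparisons do more than locate the threshold, and we show that allowing only $o(n)$ of them raises the minimax error for a given sum $\epsilon\leq1/4$ by exactly a factor $\sqrt2$.
Finally, we determine the minimax excess risk for every margin distribution within a factor of two, and show that a single knockout tournament attains it up to a universal constant.
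\end{abstract}

\section{Introduction}
Annotators often find it easier to compare two examples than to classify one.
This has motivated learning algorithms that use the \textit{positivity comparison oracle}, which orders two points by their probabilities of being positive \cite{kane17,xu17}.
An order does not say where the classification threshold lies, so these algorithms also request some labels.
Cui and Sato \cite{cui20} removed the labels by introducing the \textit{uncertainty comparison oracle}.
They use it to select a few points near the threshold, and label the other points by comparison with those.

Their noise conditions are weak.
The oracles err on fractions $\epsilon_1$ and $\epsilon_2$ of all pairs, and the errors may be placed anywhere.
This covers annotators with systematic misconceptions, for whom repeating a question does not help.
However, the proof of their error bound \cite[Theorem 2]{cui20} treats every answer as independently wrong with a fixed probability.

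For arbitrarily placed errors, the closest result we know is by Xu et al.\ \cite{xu17}.
They obtain error of order $\sqrt{\epsilon_1}$ on $n$ points from $\mathcal{O}(n\log n)$ positivity comparisons and a few labels.
They also show that even the best threshold on a corrupted order can have error $\sqrt{\epsilon_1}$.
If uncertainty comparisons were only a way of finding the threshold, they would face the same limit.
We therefore ask:

\textit{``How accurate can the labels be when nothing is known about the two oracles except their error rates?''}

The answer is $\sqrt{(\epsilon_1+\epsilon_2)/2}$, which is below that limit whenever $\epsilon_2<\epsilon_1$.
To obtain it, we read the two answers on a pair as a \textit{vote} on the label of one of its points.
Wrong votes are no more frequent than wrong answers, and few points can be short of votes, because any $k$ points share at least $\binom k2$ of them.

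Writing $\epsilon=\epsilon_1+\epsilon_2$, we make three contributions.
\begin{itemize}
 \item We determine the minimax labeling error up to $1/(2n)$ for all $n$, $\epsilon_1$ and $\epsilon_2$. An elimination tournament with linearly many queries comes arbitrarily close to it (Theorem \ref{thm:minimax}).
 \item Cui and Sato suggest removing the linear dependence on $n$ from the query complexity of one oracle. For the uncertainty oracle, we show that this is possible and raises the minimax error for a given $\epsilon\leq1/4$ to exactly $\sqrt\epsilon$. Near-optimal error takes $\Theta(n\sqrt\epsilon)$ uncertainty queries (Theorems \ref{thm:few} and \ref{thm:screen}).
 \item When the error rates are unknown, we determine the optimal labeling error, and give rules with near-minimax excess risk for all margin distributions simultaneously (Theorems \ref{thm:unknown} and \ref{thm:risk}).
\end{itemize}

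\section{Labeling with pairwise votes}
This section fixes the model and describes the algorithms.

\subsection{Preliminaries}
Let $\p_\X$ be a distribution on a sample space $\X$, let $\eta(x)=p(Y=+1|X=x)$, and let $h^*(x)=\sign(\eta(x)-1/2)$ be the Bayes classifier.
The \textit{margin} of $x$ is $\Delta(x)=|2\eta(x)-1|$.

\begin{assumption}[No ties]
\label{asm:ties}
The distribution of $\Delta(X)$ for $X\sim\p_\X$ has no atoms.
\end{assumption}

Some assumption on ties is needed, since comparisons carry no information when $\eta$ is constant.
The \textit{rank} of $x$ is $u(x)=\Pr[\Delta(X)<\Delta(x)]$, so $u(X)$ is uniform on $[0,1]$.

An algorithm receives an i.i.d.\ sample $D=\{x_1,\dots,x_n\}$, queries pairs of its points, and returns labels $\hat y_1,\dots,\hat y_n$.
It may be adaptive and randomized.
Its \textit{error} and \textit{excess risk} are
\[
 \err=\E\Big[\frac1n\sum_{i=1}^n\one_{\hat y_i\neq h^*(x_i)}\Big],\qquad
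 \exc=\E\Big[\frac1n\sum_{i=1}^n\Delta(x_i)\one_{\hat y_i\neq h^*(x_i)}\Big].
\]

\subsection{Two oracles and their votes}
The oracles are fixed measurable functions $O_1,O_2:\X\times\X\to\{+1,-1\}$.
They need not be antisymmetric or transitive.
We use the conditions of \cite{cui20}, written as upper bounds, with $X,X'\sim\p_\X$ independent.

\begin{condition}[Positivity comparison oracle]
\label{cond:pos}
$\Pr[O_1(X,X')\neq\sign(\eta(X)-\eta(X'))]\leq\epsilon_1$.
\end{condition}

\begin{condition}[Uncertainty comparison oracle]
\label{cond:unc}
$\Pr[O_2(X,X')\neq\sign(\Delta(X')-\Delta(X))]\leq\epsilon_2$.
\end{condition}

An \textit{$(\epsilon_1,\epsilon_2)$-instance} is a tuple $(\p_\X,\eta,O_1,O_2)$ satisfying Assumption \ref{asm:ties} and both conditions.
Unless stated otherwise, $0<\epsilon=\epsilon_1+\epsilon_2\leq1/2$.

Our algorithms toss one fair coin for each unordered pair to choose the order in which it is shown to both oracles.
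They define the answers for the reverse order by negation, and we keep the names $O_1,O_2$ for these antisymmetric answers.
The lower bounds do not assume this convention.

A pair is \textit{bad} if at least one of its two answers is wrong.
Each pair of $D$ is bad with probability at most $\epsilon$.
We say that the pair $\{x,x'\}$ \textit{votes on} $x$ if $O_2(x,x')=-1$, that is, if $x$ is reported to have the larger margin.
Its \textit{vote} is then $O_1(x,x')$.

\begin{lemma}[Votes]
\label{lem:vote}
Every pair votes on exactly one of its points.
If the pair is not bad, its vote is the Bayes label of that point.
\end{lemma}

Indeed, $|a|>|b|$ implies $\sign(a-b)=\sign(a)$, and we take $a=\eta(x)-1/2$ and $b=\eta(x')-1/2$.
The same fact underlies the comparisons with selected points in \cite{cui20}.
We apply it to arbitrary pairs.

\subsection{Proposed labeling algorithm}
Algorithm \ref{alg:main} splits the data into random groups and compares points within each group.
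A point leaves once it has received $r$ votes.
Each vote is then used with probability $1/r$, and a coin toss stands in for each missing vote.
Since every query to $O_2$ gives a vote to a point with fewer than $r$ votes, the algorithm makes at most $r|S|$ queries to $O_2$ and $|S|$ queries to $O_1$.

\begin{algorithm}
 \caption{Labeling by $r$-fold elimination}
 \label{alg:main}
 \begin{algorithmic}[1]
  \REQUIRE A set $S\subseteq D$, positive integers $g$ and $r$.
  \STATE Assign the points of $S$ independently and uniformly to $g$ groups. Give each point $x$ an empty list $L(x)$.
  \WHILE{some group has two points, not yet compared in this loop, whose lists both have fewer than $r$ entries}
   \STATE Query $O_2$ on them. Append to the list of the point voted on the other point of the pair.
  \ENDWHILE
  \FOR{$x\in S$}
   \STATE Draw $j$ uniformly from $\{1,\dots,r\}$.
   \STATE \textbf{If} $L(x)$ has a $j$-th entry $x'$, \textbf{then} label $x$ by $O_1(x,x')$, \textbf{else} by a fair coin.
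  \ENDFOR
  \ENSURE Labels for $S$.
 \end{algorithmic}
\end{algorithm}

\subsection{Labeling under different constraints}
\paragraph{Unknown error rate case}
We consider two rules without parameters.
The \textit{first-vote rule} compares each $x\in D$ with the other points in index order, using $O_2$, until some pair votes on $x$.
It labels $x$ by that vote, or by a coin if there is none.

The \textit{knockout rule}, for $n$ a power of two, plays a balanced single-elimination tournament.
In each match, the point voted on leaves with the vote as its label, and the other point advances.
The champion is labeled by a coin.
This rule makes $n-1$ queries to each oracle.
A dataset of any other size can be covered by two overlapping tournaments.

\paragraph{Limited budget case}
When $\epsilon$ is small, most points need no uncertainty query.
Algorithm \ref{alg:screen} finds a pivot on each side of the threshold and passes only the points between them to Algorithm \ref{alg:main}.
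To \textit{screen} $x$ against pivots $p^+,p^-$, we run the following two tests in random order and stop at the first success.
\begin{itemize}
 \item If $O_1(x,p^+)=+1$, then $x$ is \textit{settled} with label $+1$.
 \item If $O_1(x,p^-)=-1$, then $x$ is \textit{settled} with label $-1$.
\end{itemize}
A test whose pivot does not exist is skipped.

\begin{algorithm}
 \caption{Elimination after screening}
 \label{alg:screen}
 \begin{algorithmic}[1]
  \REQUIRE Dataset $D$, integers $t\geq0$ and $g,r\geq1$.
  \REPEAT
   \STATE \textbf{If} $t=0$ or fewer than $17t$ unused points remain, \textbf{then} run Algorithm \ref{alg:main} on $D$ and stop.
   \STATE Take a set $G$ of the next $16t$ unused points. Apply the first-vote rule within $G$, leaving a point without votes unlabeled.
   \STATE Scan the points of $G$ labeled $+1$, always keeping the less positive one according to $O_1$, and call the result $p^+$. Obtain $p^-$ symmetrically from the points labeled $-1$.
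   \STATE Screen the next $t$ unused points.
  \UNTIL{all these $t$ points are settled}
  \STATE Screen the remaining unused points and keep the labels of those settled.
  \STATE Run Algorithm \ref{alg:main} on the set $S$ of all other points of $D$.
  \ENSURE Labels for $D$.
 \end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
We first find the minimax error, then the number of queries it requires, and then what can be achieved without knowing the error rates.

\subsection{Analysis of the proposed labeling algorithm}
Let $R_n(\epsilon_1,\epsilon_2)$ be the infimum, over all algorithms with any number of queries, of the supremum of $\err$ over $(\epsilon_1,\epsilon_2)$-instances.

\begin{theorem}[Minimax error]
\label{thm:minimax}
For every $n$,
\[
 \sqrt{\frac{\epsilon_1+\epsilon_2}2}\;\leq\;R_n(\epsilon_1,\epsilon_2)\;\leq\;\sqrt{\frac{\epsilon_1+\epsilon_2}2}+\frac1{2n}.
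\]
Moreover, for every $r\geq1$, Algorithm \ref{alg:main} on $D$ with $g=\lceil n\sqrt{2\epsilon/(r(r+1))}\rceil$ makes at most $n$ queries to $O_1$ and $rn$ queries to $O_2$, and satisfies
\begin{equation}
\label{eq:r}
 \err\leq\sqrt{\Big(1+\frac1r\Big)\frac\epsilon2}+\frac{r+1}{4n}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:minimax}.
Although the oracles answer different questions, their error rates enter only through the sum, which is also all that the algorithm needs to know.
By monotonicity, no algorithm beats coin tossing in the worst case once $\epsilon_1+\epsilon_2\geq1/2$.
The lower bound also shows that the vanishing error in \cite[Theorem 2]{cui20} depends on the independence used in its proof.
No algorithm achieves it under Conditions \ref{cond:pos} and \ref{cond:unc} alone.

\subsection{Analysis of the number of uncertainty queries}
One might expect a small subsample to suffice for $O_2$, since the threshold is a single parameter.
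The next theorem shows what is lost in this way.

\begin{theorem}[Error with few uncertainty queries]
\label{thm:few}
\leavevmode
\begin{enumerate}
 \item[(a)] Suppose $\epsilon_1+\epsilon_2/2\leq1/4$. If an algorithm makes at most $q$ queries to $O_2$ in expectation on every $(\epsilon_1,\epsilon_2)$-instance, and any number to $O_1$, then its worst-case error is at least
 \[
  \sqrt{\epsilon_1+\epsilon_2/2}-q/n .
 \]
 If it may also query $h^*$, and $q$ counts these queries too, the worst-case error is still at least $\sqrt{\epsilon_1}-q/n$.
 \item[(b)] For every $\gamma>0$ there are $m$ and $K$, depending only on $\gamma$, such that for $n\geq m$ some algorithm achieves $\err\leq\sqrt\epsilon+\gamma$ with at most $m^2$ queries to $O_2$ and $m^2+Kn$ queries to $O_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:few}.
Suppose that only the sum $\epsilon\leq1/4$ is given.
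Part (a) with $\epsilon_2=0$ and part (b) show that the limiting minimax error with $o(n)$ uncertainty queries is exactly $\sqrt\epsilon$, against $\sqrt{\epsilon/2}$ without the restriction.

The difference can decide whether anything is learned.
At $\epsilon_1=1/4$, all positivity comparisons together with $o(n)$ perfect labels give worst-case error $1/2-o(1)$.
Algorithm \ref{alg:main} uses no labels and stays bounded away from $1/2$ for each $\epsilon_2<1/4$.

\begin{theorem}[Query complexity bound]
\label{thm:screen}
Let $\gamma\in(0,1]$.
Run Algorithm \ref{alg:screen} with $t=\lfloor\gamma/(400\sqrt\epsilon)\rfloor$, $r=\lceil1/\gamma\rceil$, and $g$ as in Theorem \ref{thm:minimax}.
For $n\geq n_0(\epsilon,\gamma)$ we have $\err\leq(1+\gamma)\sqrt{\epsilon/2}$.
The expected number of queries is at most $\frac32n+\mathcal{O}(n\sqrt\epsilon/\gamma)$ for $O_1$ and $\mathcal{O}(n\sqrt\epsilon/\gamma^2)$ for $O_2$, with universal constants.
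\end{theorem}

The proof is in Appendix \ref{app:screen}.
Taking $\gamma=\epsilon^{1/6}$ and letting $\epsilon\to0$ gives $1+o(1)$ times the minimax error with $(3/2+o(1))n$ queries in total.
The order $n\sqrt\epsilon$ is optimal when $\epsilon_2\leq\epsilon_1$ and $\epsilon\leq1/4$.
Indeed, by Theorem \ref{thm:few}(a), error $1.1\sqrt{\epsilon/2}$ then requires
$q\geq(\sqrt{3/4}-1.1/\sqrt2)\,n\sqrt\epsilon>n\sqrt\epsilon/12$.

\subsection{Analysis of the parameter-free rules}
An algorithm that does not know the error rates should at least be accurate when both are zero.
This requirement also costs exactly a factor $\sqrt2$.

\begin{theorem}[Error with unknown rates]
\label{thm:unknown}
The first-vote rule makes at most $n$ queries to $O_1$ and, in expectation, at most $n(1+\ln n)$ to $O_2$.
It satisfies $\err\leq\sqrt\epsilon+1/(2n)$ for every $\epsilon\geq0$.
Conversely, an algorithm with $\err\leq\kappa$ on all $(0,0)$-instances has $\err\geq\sqrt\epsilon-\kappa$ on some $(\epsilon_1,\epsilon_2)$-instance.
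\end{theorem}

Wrong labels near the threshold cost little risk, so the excess risk depends on the distribution of the margin.
Let $Q$ be its quantile function, so that $\Delta(X)=Q(u(X))$ almost surely, and define
\[
 V_Q(\tau)=\frac12\sup\Big\{\int_0^1Q(v)z(v)\,dv\;:\;0\leq z\leq1,\ \int_0^1vz(v)\,dv\leq\tau\Big\}.
\]
Scaling $z$ shows that $V_Q(\lambda\tau)\leq\lambda V_Q(\tau)$ for $\lambda\geq1$.

\begin{theorem}[Excess risk for every margin distribution]
\label{thm:risk}
Let $Q$ be the quantile function of any atomless distribution on $[0,1]$.
Consider the instances with this margin distribution whose two error rates sum to at most $\epsilon$.
\begin{enumerate}
 \item[(a)] Every algorithm, even one that knows $Q$ and $\epsilon$, has $\exc\geq V_Q(\epsilon)$ on one of them.
 \item[(b)] The first-vote rule has $\exc\leq2V_Q(\epsilon+2n^{-2})$ on all of them.
 \item[(c)] The knockout rule has $\exc\leq CV_Q(\epsilon+n^{-2})$ on all of them, for a universal constant $C$.
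\end{enumerate}
\end{theorem}

The proofs are in Appendices \ref{app:unknown} and \ref{app:risk}.
For example, suppose that Tsybakov's margin condition \cite{mammen99} holds in the form $\Pr[\Delta(X)\leq\xi]=\xi^\alpha$.
For fixed $\alpha>0$ and $n\geq\epsilon^{-1/2}$, the minimax excess risk is of order $\epsilon^{(\alpha+1)/(2\alpha)}$ if $\alpha\geq1$, and of order $\epsilon$ if $\alpha\leq1$.

\section{Related work}
\paragraph{Active learning}
The oracles and noise conditions are those of Cui and Sato \cite{cui20}.
Comparisons have been combined with label queries in the noise-free setting \cite{kane17}, under Massart and Tsybakov noise \cite{hopkins20}, and with crowds of annotators \cite{zeng22}.
Xu et al.\ \cite{xu17} allow adversarial errors.
Their error rate counts only pairs from different classes, so their upper bound holds under a weaker condition than Condition \ref{cond:pos}.
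The two rates coincide on our hard instances for Theorem \ref{thm:few}(a).
The value $\sqrt{\epsilon_1}$ appears in their Theorem 12, which concerns thresholds on a transitive oracle.
Theorem \ref{thm:few} extends it to arbitrary oracles, arbitrary algorithms and noisy uncertainty queries, and Theorem \ref{thm:minimax} goes below it.

\paragraph{Weakly-supervised learning}
Classifiers can be trained from passively observed confidence comparisons \cite{feng21}, possibly together with similarity labels \cite{tate26}.
These methods build risk estimators from the class prior and a model of how pairs are generated, and we use neither.
The advantage of randomized predictions against adversarial noise is known from learning with corrupted examples \cite{cesa99,blanc26}.

\paragraph{Ranking and selection}
The fact that $k$ players of a tournament share at least $\binom k2$ results is Landau's inequality \cite{landau53}.
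Balcan et al.\ \cite{balcan07} used it to analyze ranking from corrupted preferences, and Ailon and Mohri \cite{ailon08} improved their guarantee with quick sort.
Eliminating a player after several losses is a standard way of selecting a winner despite errors \cite{ravikumar87,beygelzimer09}.
Screening with two pivots goes back to Floyd and Rivest \cite{floyd75} and is also used in \cite{zeng22}.
The refinement step in the proof of Theorem \ref{thm:few}(b) is the weak regularity argument of Frieze and Kannan \cite{frieze99}.

\section{Conclusion}
We determined the error with which positivity and uncertainty comparisons can label a dataset when only their error rates are bounded.
When the positivity oracle is noisy, reaching this error requires uncertainty comparisons on a constant fraction of the data.
Two gaps remain.
With $o(n)$ uncertainty queries and both rates given separately, we only place the minimax error between $\sqrt{\epsilon_1+\epsilon_2/2}$ and $\sqrt{\epsilon_1+\epsilon_2}$.
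The minimax excess risk is determined only within a factor of two.

\section*{Broader Impact}
This work is theoretical and its bounds concern the worst case.
They matter when annotators are audited on random pairs: an error rate of $1\%$ for each kind of comparison is compatible with $10\%$ wrong labels, however the answers are processed.

\begin{thebibliography}{99}
\bibitem{ailon08} N.~Ailon and M.~Mohri. An efficient reduction of ranking to classification. In \textit{COLT}, 2008.
\bibitem{balcan07} M.-F.~Balcan, N.~Bansal, A.~Beygelzimer, D.~Coppersmith, J.~Langford, and G.~Sorkin. Robust reductions from ranking to classification. In \textit{COLT}, 2007.
\bibitem{beygelzimer09} A.~Beygelzimer, J.~Langford, and P.~Ravikumar. Error-correcting tournaments. In \textit{ALT}, 2009.
\bibitem{blanc26} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem{cesa99} N.~Cesa-Bianchi, E.~Dichterman, P.~Fischer, E.~Shamir, and H.~U.~Simon. Sample-efficient strategies for learning in the presence of noise. \textit{Journal of the ACM}, 1999.
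\bibitem{cui20} Z.~Cui and I.~Sato. Active classification with uncertainty comparison queries. arXiv:2008.00645, 2020.
\bibitem{feng21} L.~Feng, S.~Shu, N.~Lu, B.~Han, M.~Xu, G.~Niu, B.~An, and M.~Sugiyama. Pointwise binary classification with pairwise confidence comparisons. In \textit{ICML}, 2021.
\bibitem{floyd75} R.~W.~Floyd and R.~L.~Rivest. Expected time bounds for selection. \textit{Communications of the ACM}, 1975.
\bibitem{frieze99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \textit{Combinatorica}, 1999.
\bibitem{hopkins20} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Noise-tolerant, reliable active classification with comparison queries. In \textit{COLT}, 2020.
\bibitem{kane17} D.~M.~Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \textit{FOCS}, 2017.
\bibitem{landau53} H.~G.~Landau. On dominance relations and the structure of animal societies III: The condition for a score structure. \textit{Bulletin of Mathematical Biophysics}, 1953.
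\bibitem{mammen99} E.~Mammen and A.~B.~Tsybakov. Smooth discrimination analysis. \textit{Annals of Statistics}, 1999.
\bibitem{ravikumar87} B.~Ravikumar, K.~Ganesan, and K.~B.~Lakshmanan. On selecting the largest element in spite of erroneous information. In \textit{STACS}, 1987.
\bibitem{tate26} T.~Tate, K.~Sugiyama, and M.~Uchida. Binary classification from coupled pairwise labels. arXiv:2603.19713, 2026.
\bibitem{xu17} Y.~Xu, H.~Zhang, K.~Miller, A.~Singh, and A.~Dubrawski. Noise-tolerant interactive learning using pairwise comparisons. In \textit{NeurIPS}, 2017. Theorem numbers refer to arXiv:1704.05820.
\bibitem{zeng22} S.~Zeng and J.~Shen. Efficient PAC learning from the crowd with pairwise comparisons. In \textit{ICML}, 2022.
\end{thebibliography}

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

\begin{lemma}
\label{lem:elim}
Fix $D$, the answers on all its pairs, and any $S\subseteq D$.
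If $D$ has $B$ bad pairs, the expected number of points that Algorithm \ref{alg:main} mislabels is at most
\[
 \frac B{gr}+\frac{g(r+1)}4 .
\]
\end{lemma}

\begin{proof}
A bad pair lies within a group with probability at most $1/g$.
Given the groups, its vote is used with probability at most $1/r$.
By Lemma \ref{lem:vote}, votes therefore cause at most $B/(gr)$ errors in expectation.

Coin tosses cause $\frac1{2r}\sum_x(r-|L(x)|)$ errors in expectation.
Suppose that a group ends with $k$ lists shorter than $r$.
All pairs among their owners have been compared, so these lists have at least $\binom k2$ entries in total.
The group thus contributes at most $rk-\binom k2$ to the sum.
Over integers $k$, this is maximized at $k=r$, where it equals $r(r+1)/2$.
Summing over the $g$ groups gives the second term.
\end{proof}

\begin{lemma}
\label{lem:pair}
Let $\p_\X$ be uniform on $[0,1]$ and let $0\leq c\leq a\leq1$.
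There are $\eta,\eta'$ satisfying Assumption \ref{asm:ties} whose Bayes labels differ with probability $a$, whose correct positivity comparisons differ with probability $a^2-c^2$, and whose correct uncertainty comparisons differ with probability $c^2$.
\end{lemma}

\begin{proof}
Take
\[
 2\eta(x)-1=x,\qquad
 2\eta'(x)-1=\begin{cases}x-c,&x<c,\\-x,&c\leq x<a,\\x,&x\geq a.\end{cases}
\]
Up to a null set, the labels differ on $[0,a)$.
Consider a pair $x>x'$.
If $x<c$, the positivity comparisons agree and the uncertainty comparisons differ.
If $x\geq c$, then $x$ has the larger margin under both functions.
In that case the uncertainty comparisons agree, and the positivity comparisons differ exactly when $x<a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Since $\E B\leq\epsilon n^2/2$, Lemma \ref{lem:elim} gives
\[
 \err\leq\frac{\epsilon n}{2gr}+\frac{g(r+1)}{4n}.
\]
With $g=1$ and $r=\lceil n\sqrt{2\epsilon}\rceil$, this is at most $\sqrt{\epsilon/2}+1/(2n)$.
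For general $r$, both terms equal $\frac12\sqrt{(1+1/r)\epsilon/2}$ at $g=n\sqrt{2\epsilon/(r(r+1))}$.
Rounding $g$ up adds at most $(r+1)/(4n)$, which proves \eqref{eq:r}.

For the lower bound, apply Lemma \ref{lem:pair} with $a=\sqrt{2\epsilon}$ and $c=\sqrt{2\epsilon_2}$.
The correct answers for $O_i$ under $\eta$ and $\eta'$ differ on a symmetric set of pairs of probability $2\epsilon_i$.
Split this set into two symmetric parts of equal probability.
Let $O_i$ follow $\eta$ on one part, follow $\eta'$ on the other, and give the common answer elsewhere.
The same oracles then form an $(\epsilon_1,\epsilon_2)$-instance with either function.
Any algorithm has the same output distribution on the two instances, so its two errors sum to at least $a$.
One of them is at least $a/2=\sqrt{\epsilon/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:few}}
\label{app:few}

\begin{proof}[Proof of (a)]
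We construct a random instance with $\p_\X$ uniform on $[0,1]$.
Put $a=\sqrt{4\epsilon_1+2\epsilon_2}\leq1$ and $c=\sqrt{2\epsilon_2}$, and let $I$ be the interval of length $c$ centered at $a/2$.
Divide the part of $[0,a]$ to the left of $I$ into $M$ equal cells.
Draw independent fair signs $\sigma,\xi_1,\dots,\xi_M$, and define a labeling $y$ as follows.
\begin{itemize}
 \item On $I$, set $y=\sigma$. On $(a,1]$, set $y=+1$.
 \item On cell $i$, set $y=\xi_i$ on the left half and $y=-\xi_i$ on the right half.
 \item On the part of $[0,a]$ to the right of $I$, set $y(x)=y(a-x)$.
\end{itemize}
Let $\eta(x)=\frac12+\frac14(y(x)+x-\frac a2)$.
Then $\eta\in[0,1]$, $h^*=y$, and $\Delta(x)=\frac12+\frac12y(x)(x-\frac a2)$, which has no atoms.

Let $O_1(x,x')=\sign(x-x')$.
It errs exactly when the larger point is negative and the smaller is positive, which requires both to lie in $[0,a]$.
By the reflection symmetry of $y$, it errs on half of the pairs in $[0,a]$ with different labels.
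The two classes have masses $(a-c)/2$ and $(a+c)/2$ there.
Hence the error rate of $O_1$ is $(a^2-c^2)/4=\epsilon_1$.

Let $O_2$ be correct outside $I\times I$.
These answers do not depend on $\sigma$, because $|\Delta-\frac12|$ is at most $c/4$ on $I$ and larger elsewhere.
On $I\times I$, the two values of $\sigma$ give opposite correct answers.
Let $O_2$ follow $\sigma=+1$ on a fixed symmetric half of these pairs and $\sigma=-1$ on the other half.
Its error rate is $c^2/2=\epsilon_2$.
Thus every choice of signs gives an $(\epsilon_1,\epsilon_2)$-instance.

With each query to $O_2$, reveal the at most two signs $\xi_i$ that govern the queried points.
All answers of both oracles are determined by the sample and the revealed signs.
So when the algorithm stops, $\sigma$ and the unrevealed $\xi_i$ are still fair given its view.
Each sample point governed by one of them is mislabeled with probability $1/2$.

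Except with probability $n^2/M$, no $\xi_i$ governs two sample points, and then each query reveals at most two labels.
Since $[0,a]$ contains $an$ sample points in expectation, the error averaged over the signs is at least
\[
 \frac1{2n}\Big(an-2q-\frac{n^3}M\Big).
\]
Letting $M\to\infty$ gives $a/2-q/n$, as claimed.
When label queries are allowed, use the construction with $\epsilon_2=0$.
Then $I$ is a null set, and a label query reveals at most one $\xi_i$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\delta=\gamma^2/20$ and $K=\lceil\delta^{-2}\rceil$.
Query both oracles on all pairs of the set $G$ of the first $m$ points.
For distinct points, write $x\succ x'$ if $O_1(x,x')=+1$.
Call a labeling of $G$ \textit{plausible} if it contradicts at most $(\epsilon+\delta)m^2/2$ votes.
The number of bad pairs in $G$ has mean at most $\epsilon m^2/2$ and variance $\mathcal{O}(m^3)$.
So $h^*$ is plausible with probability $1-\mathcal{O}(1/(\delta^2m))$.
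If no labeling is plausible, the algorithm returns arbitrary labels.

A \textit{pivot rule} labels $x$ by a Boolean function of $(\one_{x\succ p_1},\dots,\one_{x\succ p_K})$, for some $p_1,\dots,p_K\in G$, not necessarily distinct.
We claim that for every distribution over plausible labelings, some pivot rule has mean error at most $A:=\sqrt{\epsilon+5\delta+3/m}$ on $G$.

Let $\pi(x)$ be the probability that $x$ is positive under this distribution.
If $x\succ x'$, the pair votes either $+1$ on $x$ or $-1$ on $x'$.
Its vote is thus contradicted with probability $1-\pi(x)$ or $\pi(x')$, and each is at least their product.
Therefore
\[
 \Phi(\pi):=\frac1{m^2}\sum_{x\succ x'}(1-\pi(x))\pi(x')\leq\frac{\epsilon+\delta}2 .
\]
A list of pivots partitions $G$ by the values of the indicators.
Let $\bar\pi$ be the average of $\pi$ over each part.
Start from the empty list, and add a pivot $p$ as long as there is one with $|\frac1m\sum_{x\succ p}(\pi-\bar\pi)(x)|>\delta$.
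By the Cauchy--Schwarz inequality and orthogonality, each addition raises $\frac1m\sum_x\bar\pi(x)^2$ by more than $\delta^2$.
So the process stops with at most $K$ pivots.

At that point, for every $p\in G$,
\[
 \Big|\frac1m\sum_{x\succ p}(\pi-\bar\pi)(x)\Big|\leq\delta,\qquad
 \Big|\frac1m\sum_{x\prec p}(\pi-\bar\pi)(x)\Big|\leq\delta+\frac1m,
\]
where the second bound holds because $\pi-\bar\pi$ sums to zero.
Replacing $\pi$ by $\bar\pi$ in one factor of $\Phi$ at a time gives $\Phi(\bar\pi)\leq\Phi(\pi)+2\delta+1/m$.
The pivot rule that predicts $+1$ when $\bar\pi\geq1/2$ has mean error $\frac1m\sum_x\min\{\bar\pi(x),1-\bar\pi(x)\}$.
Since $\succ$ orders every pair of distinct points, the square of this quantity is at most $2\Phi(\bar\pi)+1/m\leq A^2$.
This proves the claim.

By the minimax theorem for finite games, some distribution over pivot rules has expected error at most $A$ on $G$ against every plausible labeling.
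The algorithm computes it, draws a rule, and applies the rule to $D$.

There are at most $m^K2^{2^K}$ choices of pivot indices and Boolean function.
For each choice, given the pivots, the errors on the other points of $D$ are i.i.d.
By Hoeffding's inequality and a union bound, the expected maximum difference between the error of a rule on $G$ and its error probability on a new point tends to zero as $m\to\infty$, uniformly over instances.
Hence $\err\leq\sqrt{\epsilon+5\delta}+o(1)\leq\sqrt\epsilon+\gamma/2+o(1)$, and we choose $m$ large enough.
\end{proof}

\section{Proof of Theorem \ref{thm:screen}}
\label{app:screen}

We begin with a lemma on the first-vote rule, which is also used in the later appendices.

\begin{lemma}
\label{lem:first}
Apply the first-vote rule to $k$ i.i.d.\ points.
Given that a particular one equals $x$, let $e_0(x)$ be the probability that it is labeled by a wrong vote, and $e_1(x)$ the probability that it receives no vote.
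Then
\[
 \E e_0(X)\leq\sqrt\epsilon,\qquad \E[u(X)e_0(X)]\leq\epsilon,\qquad
 \E e_1(X)\leq\frac1k,
\]
and $e=e_0+e_1/2$ satisfies $\E[u(X)e(X)]\leq\epsilon+2/k^2$.
\end{lemma}

\begin{proof}
For the pair $\{x,X'\}$ with $X'\sim\p_\X$, define three probabilities:
\begin{itemize}
 \item $s(x)$, that the pair votes on $x$;
 \item $w(x)$, that it votes on $x$ and the vote is wrong;
 \item $d(x)$, that it votes on $X'$ although $u(x)>u(X')$.
\end{itemize}
We omit the argument $X$ inside expectations.
By symmetry, $\E w\leq\epsilon/2$ and $\E d\leq\epsilon_2/2$.
Pointwise, $u\leq s+d$ and $e_1=(1-s)^{k-1}$.
Also $e_0=w\sum_{j=0}^{k-2}(1-s)^j$, so $se_0\leq w$.

Let $Z$ be the point on which $\{X,X'\}$ votes.
Then
\[
 (\E e_0)^2=\E[e_0(X)e_0(X')]\leq\E e_0(Z)=2\E[se_0]\leq\epsilon .
\]
The second bound follows from $ue_0\leq se_0+d\leq w+d$.
The third follows from exchangeability, since at most one of the $k$ points has no pair voting on it.

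For the last bound, consider all pairs among $k+1$ i.i.d.\ points.
At most three of these points receive exactly one vote, since any four receive at least six in total.
By exchangeability, $k\E[s(1-s)^{k-1}]\leq3/(k+1)$.
Now take expectations in $ue\leq se+d\leq w+d+\frac12s(1-s)^{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
The groups of Algorithm \ref{alg:main} are drawn after $S$ is determined.
By Lemma \ref{lem:elim}, the points of $S$ therefore contribute at most the right side of \eqref{eq:r} to $\err$.
Since $\sqrt{1+1/r}\leq1+\gamma/2$, this is at most $(1+3\gamma/4)\sqrt{\epsilon/2}$ for large $n$.
If $t=0$, then $S=D$ and $n<400n\sqrt\epsilon/\gamma$, and all claims follow.
Assume from now on that $t\geq1$, so that $1/t\leq800\sqrt\epsilon/\gamma$.

Call one pass of the loop a trial, and call it accepted if its $t$ screened points are all settled.
The $17t$ points of a trial contain a bad pair with probability at most $\binom{17t}2\epsilon<1/4$.
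Suppose they contain none, and let $x$ be a screened point.
If two points of $G$ in the class of $x$ have smaller margins than $x$, then at least one of them is labeled, and correctly.
The pivot of that class then has a smaller margin than $x$, so $x$ is settled.
Hence an unsettled $x$ has one of the two smallest margins of its class in $G\cup\{x\}$.
By exchangeability, the latter event has probability at most $4/(16t+1)$.
A union bound shows that a trial is accepted with probability at least $1/2$.

Given the pivots, let $\theta$ be the probability that a new point is unsettled, and $\zeta$ the probability that it is settled wrongly.
Then
\[
 \E[\theta\mid\text{accepted}]\leq2\E[\theta(1-\theta)^t]\leq1/t .
\]
Suppose a negative point $x$ satisfies $O_1(x,p^+)=+1$.
Either $\{x,p^+\}$ is bad, or $\eta(p^+)<\eta(x)<1/2$.
In the second case, $p^+$ was labeled by a wrong vote and $u(x)<u(p^+)$.
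The situation for $p^-$ is symmetric.
A union bound over the points of $G$ and Lemma \ref{lem:first} give
\[
 \E\zeta\leq16t\epsilon+16t\,\E[u(X)e_0(X)]\leq32t\epsilon .
\]
Thus $\E[\zeta\mid\text{accepted}]\leq64t\epsilon\leq\frac\gamma4\sqrt{\epsilon/2}$.

Extend $D$ to an infinite i.i.d.\ sequence and let $N$ be the index of the first accepted trial.
Trials are independent, so $\E N\leq2$.
The pivots of trial $N$ are independent of $N$ and of the later points, and have the distribution conditioned on acceptance.
Screening therefore adds at most $\frac\gamma4\sqrt{\epsilon/2}$ to $\err$, which proves the error bound.

Whether or not $D$ runs out, $S$ consists of at most $17tN$ points together with the unsettled later points.
So $\E|S|\leq34t+n/t$.
The trials use $\mathcal{O}(t^2)$ queries in expectation.
Screening uses at most $3/2$ queries in expectation for a settled point and at most two for an unsettled one.
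The expected totals are at most $\frac32n+\frac32\E|S|+\mathcal{O}(t^2)$ for $O_1$ and $r\E|S|+\mathcal{O}(t^2)$ for $O_2$.
For large $n$, these are the stated bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:unknown}}
\label{app:unknown}

\begin{proof}
By Lemma \ref{lem:first}, $\err=\E e_0+\frac12\E e_1\leq\sqrt\epsilon+1/(2n)$.
A point needs a $k$-th query to $O_2$ only if its first $k-1$ pairs do not vote on it.
By the same lemma this has probability at most $1/k$, and summing over $k$ gives the query bound.

For the converse, apply Lemma \ref{lem:pair} with $a=\sqrt\epsilon$ and $c=\sqrt{\epsilon_2}$, and let both oracles be correct for $\eta$.
They form a $(0,0)$-instance with $\eta$ and an $(\epsilon_1,\epsilon_2)$-instance with $\eta'$.
The two errors of any algorithm sum to at least $a$, and the first is at most $\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm:risk}}
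\label{app:risk}

\begin{proof}[Proof of (a)]
The supremum defining $V_Q(\epsilon)$ is attained by the indicator of a set $A$: take points in decreasing order of $Q(v)/v$, splitting a level set if necessary, until $\int_Av\,dv=\epsilon$.
Let $\p_\X$ be uniform on $[0,1]$ and let $2\eta-1=Q$.
Let $2\eta'-1$ equal $-Q$ on $A$ and $Q$ elsewhere.

The two functions have the same margins, so one oracle $O_2$ is correct for both.
Their positivity comparisons differ exactly when the larger point lies in $A$, which has probability $2\int_Av\,dv=2\epsilon$.
As in Appendix \ref{app:minimax}, one oracle $O_1$ has error rate $\epsilon$ for both.
The two excess risks of any algorithm then sum to at least $\int_AQ=2V_Q(\epsilon)$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Let $z(v)$ be the probability that a uniformly chosen point of $D$ is mislabeled, given that its rank is $v$.
By the definition of $V_Q$,
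\begin{equation}
\label{eq:reduce}
 \exc=\int_0^1Q(v)z(v)\,dv\leq2V_Q\Big(\int_0^1vz(v)\,dv\Big).
\end{equation}
Part (b) now follows from the last bound of Lemma \ref{lem:first}.

For (c), let $J$ be the largest integer with $2^J\leq n$ and $4^J\epsilon\leq1/2$.
Then $J\geq0$ and $4^{-J}\leq\max\{8\epsilon,n^{-2}\}$.
Fix a position in the tournament and condition on its point $x$, of rank $v>0$.
Let $\beta(x)$ be the probability that $\{x,X'\}$ is bad, so that $\E\beta(X)\leq\epsilon$.

The potential opponents $Y_0,Y_1,\dots$ of $x$ are the champions of disjoint blocks of sizes $1,2,4,\dots$, and hence are independent.
Put
\[
 c_j=\prod_{i<j}\Pr[u(Y_i)>v].
\]
Consider the first $j<J$, if any, for which $u(Y_j)<v$ or $\{x,Y_j\}$ is bad.
The point $x$ advances until this match.
If the pair is not bad, $x$ leaves there with the correct label.
The block of $Y_j$ contains a point forming a bad pair with $x$ with probability at most $2^j\beta(x)$, independently of the earlier blocks.
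Therefore
\begin{equation}
\label{eq:knock}
 \Pr[x\text{ is mislabeled}]\leq\beta(x)\sum_{j<J}2^jc_j+c_J .
\end{equation}

Let $j_0$ be the least integer with $2^{j_0}\geq3/v$, so that $2^{j_0}<6/v$.
The champion of a block without bad pairs has the smallest rank in the block.
For $j_0\leq i<J$, it follows that
\[
 \Pr[u(Y_i)>v]\leq(1-v)^{2^i}+\binom{2^i}2\epsilon\leq\exp(-3)+\frac1{16}<\frac18 .
\]
Thus $c_j\leq\min\{1,8^{j_0-j}\}$ for $j\leq J$, and
\[
 \sum_{j<J}2^jc_j\leq\frac73\,2^{j_0}\leq\frac{14}v,\qquad
 c_J\leq\min\Big\{1,\Big(\frac6{2^Jv}\Big)^3\Big\}.
\]
Multiply \eqref{eq:knock} by $v$ and average over $x$.
Since $\int_0^\infty v\min\{1,(b/v)^3\}\,dv=\frac32b^2$ for $b>0$, we obtain
\[
 \int_0^1vz(v)\,dv\leq14\epsilon+54\cdot4^{-J}\leq446(\epsilon+n^{-2}).
\]
By \eqref{eq:reduce} and $V_Q(\lambda\tau)\leq\lambda V_Q(\tau)$, part (c) holds with $C=892$.
We have not optimized this constant.
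\end{proof}

\end{document}
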